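# An Elementary Proof of the Critical Margin Theorem for Random Higher Order Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Baldi and Venkatesh showed that, in a network of polynomial threshold elements with symmetric Gaussian interactions, the expected number of fixed points with a prescribed margin of stability grows exponentially below a critical range of margins and decays exponentially above it. A short proof is given in which the normal distribution function is bounded below by a step and above by an exponential. Neither Laplace's method nor large deviation theory is needed, and bounded and unbounded degrees are treated together. The bounds hold at finite network size, yield the best possible critical constants, and remove the restriction on the growth of the degree.**

***Index Terms*—Neural networks, spin glasses, fixed points, margin of stability, log-concavity.**

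## I. INTRODUCTION

A recurrent network of threshold elements with symmetric interactions descends an energy function until it reaches a fixed point (cf. Hopfield [1]). The robustness of a fixed point can be measured by its margin of stability, the least amount by which an element's input agrees with its state. When the elements compute signs of polynomials with independent Gaussian coefficients, the main theorem of Baldi and Venkatesh [2, Theorem 1] says, informally:

> The expected number of fixed points with a given margin is exponentially large in the size $n$ of the network if the margin lies below a critical range, and exponentially small if it lies above.

The degree $d_n$ of the polynomials may be any sequence with $d_n=o(n)$. Their argument also shows that the critical range is a single point when the degree is constant or tends to infinity. We give an elementary proof of all these assertions.

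Fixed points with zero margin were counted earlier by Tanaka and Edwards [3], Gross and Mézard [4], and McEliece and Posner [5]. A large deviation treatment of pairwise interactions is given by Addario-Berry *et al.* [6]. The critical margin for pairwise interactions also appears in Dandi *et al.* [7] and Minzer *et al.* [8], who address the harder question of existence with high probability.

The proof in [2] writes the expectation as a one-dimensional integral and applies Laplace's method to an integrand that changes with $n$. This takes two appendixes, with separate arguments for bounded and divergent degrees. The simplest approach we know of is that of McKenna and Wu [9, Theorem 2.1 and Corollary 3.2], who also cover many other models. They apply a form of Varadhan's lemma to such an integral, obtain a variational formula for the limiting exponent, and analyze that formula to find a critical margin. Their spin glass results are stated for a fixed mixture of degrees.

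Both approaches determine the exponent at every margin and then ask where it changes sign. Our observation is that the exponent is not needed. The critical margin can be written down at the outset, and a single tangent line associated with it controls the expectation on both sides. Apart from the concavity of the logarithm of the normal distribution function, which takes one line to verify, we use only the two facts in (1) below.

The ingredients are familiar. The reduction to one Gaussian variable is that of [2] and [5], and is classical for equicorrelated normal variables (cf. Steck [10]). Majorizing by an exponential is Chernoff's device [11]; Botev [12] applies the related method of tilting to multivariate normal probabilities. Minorizing by a step was used for equicorrelated orthant probabilities by Pinasco *et al.* [13]. Our contribution is to make both bounds touch at the point that determines the critical margin.

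Section II gives the definitions, Section III contains the whole proof, and Section IV extends it to nonhomogeneous networks. The Appendix, which the proof does not use, gives a short derivation of the exact asymptotic formula of [2].

*Notation:* Logarithms are natural, and $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. We have

$$\boldsymbol E\,e^{\lambda Z}=e^{\lambda^2/2},\qquad \boldsymbol P\{Z\ge x\}\ge\varphi(x+1)\quad(x\ge0),\tag{1}$$

the latter by integrating $\varphi$ over $[x,x+1]$. As in [2], a sequence *increases exponentially* if it is $\Omega(e^{\delta n})$, and *decreases exponentially* if it is $O(e^{-\delta n})$, for some $\delta>0$.

## II. POLYNOMIAL THRESHOLD NETWORKS

Let $n\ge3$ and $1\le d\le n-2$. Write $\mathcal I_d$ for the collection of $(d+1)$-element subsets of $\{1,\dots,n\}$. For a state $\boldsymbol u\in\{-1,1\}^n$, put $u_I=\prod_{i\in I}u_i$.

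*Definition 1:* A *homogeneous network of degree $d$* has one real weight $w_I$ for each $I\in\mathcal I_d$. A *nonhomogeneous* network has one for each $I\in\mathcal I_1\cup\dots\cup\mathcal I_d$. In either case, updating element $i$ replaces $u_i$ by the sign of $\sum_{I\ni i}w_Iu_{I\setminus\{i\}}$.

*Definition 2:* Given a *margin* $\mathcal B\ge0$, the state $\boldsymbol u$ is *$\mathcal B$-stable* if

$$S_i(\boldsymbol u):=\sum_{I\ni i}w_Iu_I>\mathcal B,\qquad i=1,\dots,n.$$

No update changes such a state. From now on the weights are independent $\mathcal N(0,1)$ variables.

## III. HOMOGENEOUS NETWORKS

### A. Reduction to One Gaussian Variable

Let $F_{(n,d_n,\mathcal B)}$ be the expected number of $\mathcal B$-stable states in a homogeneous network of degree $d_n$. In the notation of [2],

$$p_n^2=\binom{n-2}{d_n},\qquad q_n^2=\binom{n-2}{d_n-1},\qquad c_n=\frac{nq_n^2}{p_n^2}=\frac{nd_n}{n-1-d_n}.\tag{2}$$

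In particular, $c_n>d_n\ge1$.

*Proposition 1:* If $\mathcal B=\beta p_n\sqrt{c_n}$, then

$$F_{(n,d_n,\mathcal B)}=\boldsymbol E\left\{\left[2\Phi\left(\sqrt{c_n}\left(\frac Z{\sqrt n}-\beta\right)\right)\right]^n\right\}.\tag{3}$$

*Proof:* Fix $\boldsymbol u$. The $S_i(\boldsymbol u)$ are centered and jointly normal. Counting the sets that contain one or two given indices shows that their variances are $\binom{n-1}{d_n}=p_n^2+q_n^2$ and their covariances are $q_n^2$. They therefore have the joint law of $q_nZ+p_nX_i$, where $Z,X_1,\dots,X_n$ are independent standard normal variables. Given $Z$, these all exceed $\mathcal B$ with probability $\Phi((q_nZ-\mathcal B)/p_n)^n$. Average over $Z$ and sum over the $2^n$ states. □

### B. The Critical Margin

For $t\ge0$ and $c\ge1$, define

$$\rho(t)=\sqrt{2\log\bigl(2\Phi(t)\bigr)},\qquad b(c)=\max_{t\ge0}\left\{\rho(t)-\frac t{\sqrt c}\right\}.\tag{4}$$

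The function $\rho$ is continuous and increases from $0$ to $\sqrt{2\log2}$. Since $\rho^2$ has a positive derivative at $0$, we have $\rho(t)/t\to\infty$ as $t\downarrow0$. The maximum in (4) is thus positive and is attained at some $\tau>0$. Clearly $b$ is nondecreasing, so

$$0<b(1)\le b(c)\le\sqrt{2\log2}.\tag{5}$$

*Lemma 1:* Let $c\ge1$ and $b=b(c)$. There is a number $r>b$ such that, for all real $y$,

$$e^{r^2/2}\,\mathbf 1\{y\ge r\}\;\le\;2\Phi\bigl(\sqrt c\,(y-b)\bigr)\;\le\;e^{ry-r^2/2}.\tag{6}$$

*Proof:* The ratio

$$\frac{\Phi(t)}{\varphi(t)}=\int_0^\infty e^{ts-s^2/2}\,ds\tag{7}$$

increases with $t$, so $(\log\Phi)'$ decreases. Hence $G(y)=\log\bigl(2\Phi(\sqrt c\,(y-b))\bigr)$ is increasing and concave on the real line.

Take $r=\rho(\tau)=b+\tau/\sqrt c$. Then $\sqrt c\,(r-b)=\tau$, and $\rho'(\tau)=1/\sqrt c$ because $\tau$ is an interior maximizer. Consequently

$$G(r)=\frac{\rho(\tau)^2}2=\frac{r^2}2,\qquad G'(r)=\sqrt c\,\rho(\tau)\rho'(\tau)=r.$$

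The left inequality in (6) holds because $G$ is increasing. The right one holds because $G$ lies below its tangent at $r$. □

Taking expectations in (6) gives the main theorem.

*Theorem 1:* Let $1\le d_n\le n-2$, let $\mathcal B=\beta p_n\sqrt{c_n}$ with $\beta\ge0$, and put $b_n=b(c_n)$. For every $n\ge3$,

$$F_{(n,d_n,\mathcal B)}\ge\tfrac15\,e^{n(b_n-\beta)^2/2}\qquad\text{if }\beta\le b_n-n^{-1/2},\tag{8}$$

$$F_{(n,d_n,\mathcal B)}\le e^{-nb_n(\beta-b_n)}\qquad\text{if }\beta\ge b_n.\tag{9}$$

The constants $\beta_1=\liminf b_n$ and $\beta_2=\limsup b_n$ satisfy $0<\beta_1\le\beta_2\le\sqrt{2\log2}$, and as $n\to\infty$:

a) for $0\le\beta<\beta_1$, the sequence $F_{(n,d_n,\mathcal B)}$ increases exponentially;

b) for $\beta>\beta_2$, it decreases exponentially.

Neither constant can be improved.

*Proof:* Apply Lemma 1 with $c=c_n$ and $y=Z/\sqrt n+b_n-\beta$. Raise (6) to the $n$th power and take expectations. By (3) and the identity in (1),

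$$e^{nr^2/2}\,\boldsymbol P\bigl\{Z\ge\sqrt n\,(r-b_n+\beta)\bigr\}\;\le\;F_{(n,d_n,\mathcal B)}\;\le\;e^{nr(b_n-\beta)}.\tag{10}$$

The right side gives (9), since $r>b_n$. For (8), put $x=\sqrt n\,(r-b_n+\beta)\ge0$ and $s=\sqrt n\,(b_n-\beta)\ge1$. By the inequality in (1), the left side of (10) is at least

$$e^{(x+s)^2/2}\varphi(x+1)=\frac{e^{s^2/2+x(s-1)}}{\sqrt{2\pi e}}\ge\tfrac15\,e^{s^2/2}.$$

The bounds on $\beta_1$ and $\beta_2$ follow from (5). If $\beta<\beta_1$, then $b_n-\beta$ eventually exceeds a positive constant, and (8) gives a). In the same way, (9) and (5) give b).

Finally, if $\beta>\beta_1$, then (9) gives exponential decrease along a subsequence. If $\beta<\beta_2$, then (8) gives exponential increase along a subsequence. Thus $\beta_1$ cannot be raised and $\beta_2$ cannot be lowered. □

This proves [2, Theorem 1] without the hypothesis $d_n=o(n)$. The two sharp thresholds of [2] can be read off from (4).

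*Corollary 1:* If $d_n=d$ is constant, then $\beta_1=\beta_2=b(d)$. If $d_n\to\infty$ at any rate, then $\beta_1=\beta_2=\sqrt{2\log2}$.

*Proof:* In the first case $c_n\downarrow d$. The maximizer $\tau$ for $c_n$ satisfies $\tau/\sqrt{c_n}<\rho(\tau)<\sqrt{2\log2}$. Using it as a trial point for $b(d)$ gives

$$0\le b(c_n)-b(d)\le\sqrt{2\log2}\,\bigl(\sqrt{c_n/d}-1\bigr)\to0.$$

In the second case $c_n\to\infty$, so $\beta_1\ge\rho(t)$ for every $t\ge0$. Let $t\to\infty$. □

*Remark:* For $d=1$ the maximum in (4) occurs near $t=0.28$, and $b(1)\approx0.3513$. This agrees with the pairwise threshold in [7] and, after rescaling, in [8]. The numerical entries of [2, Table I] begin with $0.0690$ and decrease beyond $d=25$. They are inconsistent with this value and with the monotonicity of $b$. The discrepancy does not affect the statement of the theorem in [2].

## IV. NONHOMOGENEOUS NETWORKS

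For a nonhomogeneous network of degree $d_n$, set

$$\hat p_n^2=\sum_{j=1}^{d_n}\binom{n-2}{j},\qquad \hat q_n^2=\sum_{j=1}^{d_n}\binom{n-2}{j-1},\qquad \hat c_n=\frac{n\hat q_n^2}{\hat p_n^2}.$$

*Theorem 2:* Theorem 1 holds for nonhomogeneous networks with $\hat p_n$ and $\hat c_n$ in place of $p_n$ and $c_n$.

*Proof:* The $S_i(\boldsymbol u)$ now have variances $\hat p_n^2+\hat q_n^2$ and covariances $\hat q_n^2$, so (3) holds with the new parameters. Termwise comparison gives $\hat c_n\ge1$. The proof of Theorem 1 used nothing else about the network. □

## V. CONCLUSION

The threshold for the expected number of stable states follows from the pointwise inequality (6). That inequality is valid for every $c\ge1$, so the growth of the degree plays no part in the argument. In particular, it covers homogeneous networks of degree proportional to $n$, which were not treated in [2]. By Markov's inequality, (9) also bounds the probability that any $\mathcal B$-stable state exists. Below the critical margin our results, like those of [2], concern only the mean.

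## APPENDIX
## EXACT ASYMPTOTICS

Baldi and Venkatesh deduce their theorem from the following estimate [2, Lemma 1]. It was not needed above, but it too has a short proof with no distinction between bounded and unbounded degrees. Here we do use Laplace's method, with concavity supplying the tail bound.

*Proposition 2:* Let $d_n=o(n)$ and $\mathcal B=p_nh_n$, where $h_n=\beta c_n^\alpha$ with fixed $\beta\ge0$ and $0\le\alpha\le1$. Let $t_n$ maximize the strictly concave function

$$f_n(t)=\log\Phi(t)-\frac{(t+h_n)^2}{2c_n},$$

and put $\kappa_n=-f_n''(t_n)$. Then

$$F_{(n,d_n,\mathcal B)}\sim\frac{2^ne^{nf_n(t_n)}}{\sqrt{c_n\kappa_n}}\qquad(n\to\infty).$$

*Proof:* Apply (3) with $h_n/\sqrt{c_n}$ in place of $\beta$. The argument of $\Phi$ is then an $\mathcal N(-h_n,c_n/n)$ variable. Integrating against its density and substituting $t=t_n+y/\sqrt{n\kappa_n}$ gives

$$F_{(n,d_n,\mathcal B)}=\frac{2^ne^{nf_n(t_n)}}{\sqrt{c_n\kappa_n}}\int_{-\infty}^\infty\frac{e^{g_n(y)}}{\sqrt{2\pi}}\,dy,\qquad g_n(y)=n\left[f_n\left(t_n+\frac y{\sqrt{n\kappa_n}}\right)-f_n(t_n)\right].$$

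Each $g_n$ is concave, with $g_n(0)=g_n'(0)=0$. It suffices to show that $g_n''\to-1$ uniformly on bounded intervals. Indeed, $g_n(y)$ then tends to $-y^2/2$. Once $g_n(\pm1)\le-1/4$, concavity gives $g_n(y)\le(1-|y|)/4$ for all $y$, and dominated convergence applies.

Put $\psi=\varphi/\Phi$, $\mu(t)=t+\psi(t)$, and $v=-\psi'=\psi\mu$, so that $-f_n''=v+1/c_n$. Differentiating the logarithm of (7) twice shows that $\mu$ and $\mu'=1-v$ are the mean and variance of the density proportional to $e^{ts-s^2/2}$ on $s>0$. Hence $\mu>0$, $v>0$, and $0<\mu'<1$. Writing $t^+=\max(t,0)$, we obtain a constant $K$, depending only on $\beta$, such that

$$|(\log v)'(t)|=\left|\frac{\mu'(t)}{\mu(t)}-\mu(t)\right|\le K(1+t^+)\qquad(t\ge-\beta-1).\tag{11}$$

The maximizer satisfies $c_n\psi(t_n)=t_n+h_n$. If $t_n<0$, then $-t_n<\psi(t_n)\le h_n/c_n\le\beta$. If $t_n\ge0$, then $c_nv(t_n)=(t_n+h_n)\mu(t_n)\ge t_n^2$. In either case $t_n\ge-\beta$ and $c_n\kappa_n\ge1+(t_n^+)^2$, so

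$$\frac{1+t_n^+}{\sqrt{n\kappa_n}}\le\sqrt{\frac{2c_n}n}\to0.$$

By (11), $v(t_n+y/\sqrt{n\kappa_n})/v(t_n)\to1$ uniformly for bounded $y$. Therefore

$$g_n''(y)=-\frac{v(t_n+y/\sqrt{n\kappa_n})+1/c_n}{v(t_n)+1/c_n}\to-1$$

with the same uniformity. □
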